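\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}

\def\a{\bm{a}}\def\b{\bm{b}}\def\c{\bm{c}}\def\f{\bm{f}}\def\g{\bm{g}}
\def\h{\bm{h}}\def\m{\bm{m}}\def\p{\bm{p}}\def\s{\bm{s}}\def\v{\bm{v}}
\def\x{\bm{x}}\def\y{\bm{y}}\def\xib{\bm{\xi}}\def\one{\bm{1}}
\def\Real{\mathbb{R}}\def\trans{\top}\def\trace{\mathrm{tr}}
\def\EC{\mathcal{E}}\def\HT{\mathsf{H}}\def\VP{\mathsf{V}}
\def\Ot{\widetilde{O}}

\title{Linear Programs with Variable Upper Bounds in $\Ot(\sqrt{N})$ Iterations, and the Hottopixx Model in $\Ot((nd)^{5/2})$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hottopixx model is a linear program (LP) that selects endmembers from a hyperspectral image $A$ with $n$ pixels and $d$ bands. It has about $n^2$ constraints, most of which bound one variable by another. The rank-based interior-point method of Lee and Sidford does not exploit such variable upper bounds. We show that they need affect the iteration count only through logarithmic factors. Consider a bounded LP with $N$ equations, a given strictly feasible point, and any number of variable upper bounds, with one bound per bounded variable and no nesting. We give a deterministic method that reaches accuracy $\epsilon$ in $\Ot(\sqrt N\log(U/\epsilon))$ iterations, where $U$ measures the scale of the input. Each iteration inverts a constant number of $N\times N$ matrices. For every image with $d\le n$, a variant solves the Hottopixx model to additive error $\epsilon\|A\|_1$ in $\Ot(\sqrt{nd}\log(1/\epsilon))$ iterations and $\Ot((nd)^{5/2}\log(1/\epsilon))$ real arithmetic operations. The best earlier running times known to us that are polynomial in $d$ are cubic in $n$.
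\end{abstract}

\section{Introduction}
Endmember extraction seeks the spectra of the materials that appear in a hyperspectral image. Hottopixx, introduced by Bittorf et al.\ \cite{Bit12}, does this by solving an LP in which the image serves as its own dictionary. Its robustness to noise is well studied \cite{Gil13,Gil14,Miz22}. Its weakness is cost: an image with $n$ pixels leads to an $n\times n$ matrix variable $X$ and to the constraints $0\le X(i,j)\le X(i,i)$.

Mizutani \cite{Miz24} made the model usable on real images with a row and column expansion (RCE) algorithm, which solves a sequence of smaller Hottopixx models. That paper identifies these LPs as the bottleneck. For $\ell$ pixels it quotes the classical bound of $O(\ell\log(1/\epsilon))$ interior-point iterations on systems of order $\ell^2$, and it asks both for a complexity analysis and for a faster way to solve the LPs. Since $\ell$ is not known to stay below $n$, we study how fast a Hottopixx model can be solved on arbitrary data.

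Apart from the constraints above, the model has only $O(nd)$ equations, where $d$ is the number of bands. If the upper bounds were constants, the method of Lee and Sidford \cite{LS14,LS19} would take $\Ot(\sqrt{nd})$ iterations per digit of accuracy. Here they are variables. Writing each one as an equation raises the rank to order $n^2$, and the gain disappears. Constraints of this kind are called \emph{variable upper bounds} (VUBs) \cite{Sch75}. They also make up most of the strong LP relaxations of location and network design problems. This paper has two contributions.

\paragraph{An iteration bound that depends on the number of equations}
Theorem~\ref{Thm: general} solves a bounded LP with $N$ equations and any number of VUBs, from a given strictly feasible point, in $\Ot(\sqrt N)$ iterations per digit. The numbers of bounded and bounding variables enter only through logarithms. The VUBs have the usual two-level form, described in Section~\ref{Sec: problems}. The method also solves the dual, which has $N$ variables and any number of constraints on sums of hinge functions.

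\paragraph{A faster algorithm for the Hottopixx model}
Theorem~\ref{Thm: hottopixx} solves the model with $\Ot((nd)^{5/2})$ operations per digit when $d\le n$. It assumes nothing about pure pixels, noise, conditioning, or sparsity of the solution. The implementation in \cite{Miz24} first reduces $d$ to the number of endmembers, so small $d$ is the relevant case.

These are worst-case complexity results. The hidden powers of the logarithm are large, and we make no claim about practical speed. We bound the cost of solving the model, and do not bound the number of expansions made by RCE.

\subsection{Organization of This Paper}
Sections~\ref{Sec: related} and~\ref{Sec: prelim} cover earlier work and notation. Section~\ref{Sec: problems} states the problems and the two theorems. Section~\ref{Sec: method} develops the method, and Section~\ref{Sec: hottopixx} specializes it to Hottopixx. All proofs are in the appendices.

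\section{Related Work}\label{Sec: related}
\subsubsection{Methods for Self-Dictionary Models}
First-order methods have been applied to Hottopixx and to related models \cite{Bit12,Gil18,Ngu22}. Their worst-case bounds are polynomial in $1/\epsilon$. For high accuracy, classical path following \cite{Ren88} has an iteration bound of order $n$ per digit, and each iteration updates $n^2$ variables. Alternatively, a cutting-plane method \cite{LSW15,JLSW20} can be run on the $n$ diagonal entries of $X$, which costs $\Ot(n^3)$ times a polynomial in $d$. General solvers that run in matrix multiplication time \cite{CLS19,vdB20} have bounds of at least $n^4$ on an LP of this size.

\subsubsection{Variable Upper Bounds and Rank-Based Methods}
Schrage \cite{Sch75} handled VUBs implicitly in the simplex method. Todd \cite{Tod88} and Choi and Goldfarb \cite{CG93} did so in interior-point methods. These works reduce the cost of an iteration, but not the bound on the number of iterations. The universal barrier \cite{NN94} gives $O(\sqrt N)$ iterations per digit on the dual, but evaluating it requires volume computations.

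Lee and Sidford \cite{LS14,LS19} attained $\Ot(\sqrt N)$ linear system solves for LPs with $N$ equations and constant bounds, and for LPs with $N$ variables; see also \cite{BLL21}. One can bring an LP with VUBs into the second form by listing the facets of a projection. This works for uncapacitated facility location, where each bounded variable occurs in one equation. For Hottopixx it can produce $n^{\Theta(d)}$ inequalities. We know of no earlier extension of their bound to general VUBs.

Our method borrows from \cite{LS19} the use of Lewis weights with an exponent just below one, and the two-phase start. The initial fixed-point iteration is that of Cohen and Peng \cite{CP15}. The schedule of delayed updates in Section~\ref{Sec: hottopixx} follows \cite{CLS19,vdB20,LV21}. The new ingredients are a homogeneous smoothing of each VUB and a weight for each bounding variable that follows the variables it bounds. Without VUBs, Theorem~\ref{Thm: general} reduces to the iteration bound of Lee and Sidford, up to logarithmic factors.

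\section{Preliminaries}\label{Sec: prelim}
We write $s^+=\max\{s,0\}$. For a matrix, $\|\cdot\|_1$ is the largest $L_1$ norm of a column, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\preceq$ is the semidefinite order. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The symbol $\Ot(\cdot)$ hides a fixed power of the logarithm of the number of variables, and nothing else.

We count operations on real numbers, including comparisons, $\exp$ and $\log$. Matrices of order $j$ can be multiplied and inverted in $O(j^{5/2})$ operations \cite{CW90,BH74}. By the Woodbury identity and block multiplication, the inverse of a $q\times q$ matrix can therefore be updated in $O(q^2\sqrt j)$ operations after a change of rank $j=O(q)$ that is given in factored form.

\section{Problems and Main Results}\label{Sec: problems}
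\subsection{LPs with Variable Upper Bounds}
Let $M=[\m_1,\ldots,\m_m]\in\Real^{N\times m}$ with $m\ge1$, and let $B=[\b_1,\ldots,\b_q]\in\Real^{N\times q}$. Partition $\{1,\ldots,m\}$ into possibly empty sets $\EC_0,\ldots,\EC_q$, and put $p_0=1$. The problem is
\begin{align*}
\VP:\quad\max_{\x\in\Real^m,\ \p\in\Real^q}\ \c^\trans\x+\f^\trans\p\quad\text{s.t.}\quad M\x+B\p=\b_0,\quad\p\ge\bm0,\quad 0\le x_e\le p_i\ \ (e\in\EC_i,\ 0\le i\le q).
\end{align*}
The set $\EC_0$ holds the variables with constant bounds. Any other inequality, such as an upper bound on $p_i$, costs one equation and one slack variable. The dual problem is
\begin{align*}
\min_{\y\in\Real^N}\ \b_0^\trans\y+\sum_{e\in\EC_0}(c_e-\m_e^\trans\y)^+\quad\text{s.t.}\quad\sum_{e\in\EC_i}(c_e-\m_e^\trans\y)^+\le\b_i^\trans\y-f_i\ \ (1\le i\le q).
\end{align*}

\begin{asm}\label{Asm}
The matrix $[M,B]$ has rank $N$, and $M$ has no zero column. We are given a feasible point $(\x^0,\p^0)$ and a number $U\ge2$. Every inequality of $\VP$ has slack at least $1/U$ at this point. The absolute values of the entries of $M,B,\c,\f$, the numbers $1/\|\m_e\|_2$, and the entries of every feasible $\p$ are at most $U$.
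\end{asm}

\begin{thm}\label{Thm: general}
Let Assumption~\ref{Asm} hold and let $0<\epsilon<1$. Algorithm~\ref{Alg: path} with adaptive weights returns feasible solutions of $\VP$ and of its dual whose objective values differ by at most $\epsilon$. It is deterministic and takes
\[
\Ot\big(\sqrt N\log(U/\epsilon)\big)
\]
iterations. Each iteration inverts $O(1)$ matrices of order $N$ and uses $\Ot((m+q)N^2)$ operations. If $M$ alone has rank $N$, the same holds with plain weights and with $\sqrt{N+q}$ in place of $\sqrt N$.
\end{thm}
Appendix~\ref{Appx: general} contains the proof. The two kinds of weights are defined in Section~\ref{Subsec: states}.

\subsection{The Hottopixx Model}
For $A=[\a_1,\ldots,\a_n]\in\Real^{d\times n}$ and an integer $1\le r\le n$, the model of \cite{Miz22,Miz24} is
\[
\HT:\quad\min_{X\in\Real^{n\times n}}\|A-AX\|_1\quad\text{s.t.}\quad\trace(X)=r,\quad 0\le X(i,j)\le X(i,i)\le1\ \ (1\le i,j\le n).
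\]

\begin{thm}\label{Thm: hottopixx}
Let $d\le n$ and $0<\epsilon<1/2$. For every $A$ and $r$, a deterministic algorithm finds a feasible solution $X$ of $\HT$ with
\[
\|A-AX\|_1\le\mathrm{opt}(\HT)+\epsilon\|A\|_1 .
\]
It takes $\Ot(\sqrt{nd}\log(1/\epsilon))$ iterations and $\Ot((nd)^{5/2}\log(1/\epsilon))$ operations in total.
\end{thm}
Appendix~\ref{Appx: hottopixx} contains the proof. A subproblem of RCE on $\ell\ge d$ pixels is itself a Hottopixx model, so the theorem applies to it with $\ell$ in place of $n$.

\section{Solving LPs with Variable Upper Bounds Efficiently}\label{Sec: method}
\subsection{Algorithm Outline}
The logarithmic barrier gives every inequality weight one, and its iteration bound is the square root of the total weight. We use weights whose total is $O(N)$. For the constraint $0\le x\le p$, we measure the distance to the boundary by
\[
\rho=x(p-x)/p .
\]
This function is concave and homogeneous in $(x,p)$. We replace the two logarithms by the single term $(\sigma\rho)^a/a$, where $a$ is slightly below one and $\sigma$ is the length of the column of $x$ in a metric $\Sigma$. The primal variables are determined by scalar equations. The algorithm moves only the reduced costs and $\Sigma$.

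When $p_i$ changes, the variables near their upper bound move with it, and those near zero do not. Thus $p_i$ acts through an effective column, which changes along the path. We give $p_i$ a weight computed from that column.

\subsection{States and Residuals}\label{Subsec: states}
Put $k=4+\lceil\log(m+q)\rceil$, $\kappa=1/k$ and $a=1-\kappa$. We use one of two settings:
\[
\text{adaptive weights: }(\nu,\mu)=\Big(\frac1{q+1},\frac{c_0}{k^4}\Big),\qquad\text{plain weights: }(\nu,\mu)=(1,0).
\]
Here $c_0>0$ is a small absolute constant. Let $\bar N=N+\nu q$, so that $\bar N\le N+1$ for adaptive weights. Fix a nondecreasing, piecewise cubic $C^1$ function $\varphi$ that equals $0$ on $[0,1/4]$ and $1$ on $[3/4,1]$.

A \emph{state} is a triple $z=(\s,\g,\Sigma)$, where $\s\in\Real^m$, $\g\in\Real^q$, the matrix $\Sigma$ is positive definite of order $N$, and
\[
\lambda_i:=-g_i-\sum_{e\in\EC_i}s_e^+>0\qquad(1\le i\le q).
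\]
Put $\sigma_e=(\m_e^\trans\Sigma\m_e)^{1/2}$. For $e\in\EC_i$ and a value $p_i>0$, define $\tau_e\in(0,1)$ by
\begin{equation}\label{Eq: tau}
\rho_es_e=(2\tau_e-1)\omega_e,\qquad\text{where}\quad\theta_e=\tau_e(1-\tau_e),\quad\rho_e=p_i\theta_e,\quad\omega_e=(\sigma_e\rho_e)^a .
\end{equation}
This says $(2\tau_e-1)\theta_e^{-\kappa}=s_ep_i^\kappa\sigma_e^{-a}$. The left side increases from $-\infty$ to $\infty$, so $\tau_e$ is unique. Put $x_e=\tau_ep_i$ and $\varphi_e=\varphi(\tau_e)$. For $i\ge1$, put
\begin{gather*}
\v_i=p_i\Big(\b_i+\sum_{e\in\EC_i}\varphi_e\m_e\Big),\qquad S_i=\nu+\sum_{e\in\EC_i}\omega_e\theta_e,\\
Z_i=\big(\v_i^\trans\Sigma\v_i+S_i^{2/a}\big)^{1/2},\qquad w_i=\mu Z_i^a,\qquad W_i=S_i+w_i .
\end{gather*}
Finally, $p_i$ is determined by the perturbed complementarity condition
\begin{equation}\label{Eq: p}
\lambda_i=F_i(p_i):=\frac1{p_i}\Big(\nu+w_i+\sum_{e\in\EC_i}\omega_e\frac{\min\{\tau_e,1-\tau_e\}}{\max\{\tau_e,1-\tau_e\}}\Big).
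\end{equation}

\begin{lem}\label{Lem: root}
For all $p_i>0$ we have $W_i\le p_iF_i\le4W_i$ and $d\log F_i/d\log p_i\le-\kappa/8$. Hence (\ref{Eq: p}) has a unique solution, which is a $C^1$ function of the state.
\end{lem}
We prove this in Appendix~\ref{Appx: root}. The \emph{residual} of a state is $R=(\xib,E)$, where
\[
\xib=M\x+B\p-\b_0,\qquad E=\Phi-\Sigma^{-1},\qquad\Phi=\sum_e\frac{\omega_e}{\sigma_e^2}\m_e\m_e^\trans+\sum_i\frac{w_i}{Z_i^2}\v_i\v_i^\trans .
\]
Sums over $i$ run from $1$ to $q$. Let $\hat\m_e=\Sigma^{1/2}\m_e/\sigma_e$ and $\hat\v_i=\Sigma^{1/2}\v_i/Z_i$. Then $\|\hat\m_e\|_2=1$, $\|\hat\v_i\|_2\le1$, and
\[
\hat E:=\Sigma^{1/2}E\Sigma^{1/2}=\sum_e\omega_e\hat\m_e\hat\m_e^\trans+\sum_iw_i\hat\v_i\hat\v_i^\trans-I .
\]
We call a state \emph{regular} if $\|\hat E\|_2\le1/8$.

\subsection{Local Norms}
For a direction $\delta=(\dot\s,\dot\g,\dot\Sigma)$ at a state, put
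\[
\beta_e=\frac{\rho_e\dot s_e}{\omega_e},\qquad u_i=p_i\Big(\dot g_i+\sum_{e\in\EC_i}\varphi_e\dot s_e\Big),\qquad\Delta=\tfrac12\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2},
\]
and define
\[
\|\delta\|^2=\sum_e\omega_e\beta_e^2+\sum_i\frac{u_i^2}{W_i}+\|\Delta\|_F^2,\qquad\|\delta\|_\infty=\max\Big\{\max_e|\beta_e|,\ \max_i\frac{|u_i|}{W_i},\ \|\Delta\|_2\Big\}.
\]
The direction is \emph{admissible} if $(\dot\s,\dot\g)=(M^\trans\h,B^\trans\h)$ for some $\h\in\Real^N$. In that case $u_i=\v_i^\trans\h$ and $\|\delta\|^2=\h^\trans H\h+\|\Delta\|_F^2$, with the positive definite matrix
\[
H=\sum_e\frac{\rho_e^2}{\omega_e}\m_e\m_e^\trans+\sum_i\frac1{W_i}\v_i\v_i^\trans .
\]
A residual acts on admissible directions by $\langle R,\delta\rangle=\xib^\trans\h+\frac12\langle E,\dot\Sigma\rangle$. Its dual norm is given by $\|R\|_*^2=\xib^\trans H^{-1}\xib+\|\hat E\|_F^2$.

The next lemma is the core of the analysis. It shows that the residual is strongly monotone and Lipschitz, with constants that are polylogarithmic in $m+q$.

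\begin{lem}\label{Lem: core}
Consider a regular state, and let $\dot R$ be the derivative of $R$ along a direction $\delta$.
\begin{enumerate}[(i)]
\item If $\delta$ is admissible, then $\langle\dot R,\delta\rangle=\Omega(k^{-2})\|\delta\|^2$, $\|\Sigma^{-1/2}\h\|_2=O(\|\delta\|)$, and $\|\delta\|_\infty=O(k^4)\|\delta\|$.
\item For every $\delta$, we have $\|\dot R\|_*=O(k^3)\|\delta\|$.
\item Along every $\delta$, the logarithms of $p_i$, $\|\tilde\delta\|$ and $\|\tilde\delta\|_\infty$ change at rate $O(k^2)\|\delta\|_\infty$. Here $\tilde\delta$ is any fixed nonzero direction.
\item We have $\sum_e\omega_e+\sum_iW_i=O(\bar N)$. The direction $\delta=(\s,\g,O)$ satisfies $\|\delta\|_\infty=O(1)$ and $\|\delta\|=O(\sqrt{\bar N})$.
\end{enumerate}
\end{lem}
We prove this in Appendix~\ref{Appx: core}.

\subsection{Description of the Algorithm}
We use large absolute integer constants $C_0,C_1,C_2$, chosen in this order after $c_0$. Put
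\[
\Lambda=C_1k^4,\qquad\eta=\Lambda^{-5}/\sqrt{\bar N},\qquad Q=U(m+q+1).
\]
An \emph{iteration} is one pass through step 2 of Algorithm~\ref{Alg: center}, or one update in step 1 of Algorithm~\ref{Alg: path}.

\begin{algorithm}[h]
\caption{Centering}\label{Alg: center}
Input: a state $(\s,\g,\Sigma)$, a number $t>0$, and $\y\in\Real^N$.\\
Output: the updated state and $\y$.
\begin{enumerate}[1:]
\item Set $\Sigma_0=\Sigma$. Choose $\bar H$ with $C_0^{-1}H\preceq\bar H\preceq C_0H$.
\item Repeat $\Lambda^5$ times: evaluate $(\xib,E)$, set $\h=-\Lambda^{-3}\bar H^{-1}\xib$, and update
\[
\s\leftarrow\s+M^\trans\h,\quad\g\leftarrow\g+B^\trans\h,\quad\y\leftarrow\y-\h/t,\quad\Sigma\leftarrow\Sigma-2\Lambda^{-3}\Sigma_0E\Sigma_0 .
\]
\end{enumerate}
\end{algorithm}

\begin{lem}\label{Lem: center}
Let $z$ be a state with $\|R\|_*\le\Lambda^{-4}$.
\begin{enumerate}[(i)]
\item Consider a polygonal path from $z$ whose edges satisfy $\sum_j(\|\delta_j\|+\|\delta_j\|_\infty)\le1/\Lambda$ in the norms at $z$. Every point of the path is a regular state. Its norms and its values $p_i$ are within a factor $2$ of those at $z$. Its residual differs from that at $z$ by $O(k^3)\sum_j\|\delta_j\|$ in the dual norm.
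\item Algorithm~\ref{Alg: center}, started at $z$, follows such a path, of length $\sum_j\|\delta_j\|=O(\Lambda^{-3})$. It ends at a state with $\|R\|_*\le\Lambda^{-5}$. This remains true if each residual is evaluated with an error of dual norm at most $\Lambda^{-10}$.
\end{enumerate}
\end{lem}

The point $(\x,\p)$ of a state satisfies the equations of $\VP$ only approximately. To correct it, let $\h=H^{-1}\xib$ and $p_0^*=1$, and set
\begin{equation}\label{Eq: round}
p_i^*=p_i\Big(1-\frac{\v_i^\trans\h}{W_i}\Big),\qquad x_e^*=x_e+\varphi_e(p_i^*-p_i)-\frac{\rho_e^2}{\omega_e}\m_e^\trans\h\quad(e\in\EC_i).
\end{equation}
We say that a point $(\x^*,\p^*)$ is \emph{$\varrho$-close} to a state if $|p_i^*-p_i|\le\varrho p_i$ and $|x_e^*-x_e-\varphi_e(p_i^*-p_i)|\le\varrho\rho_e$ for all $i\ge0$ and $e\in\EC_i$.

\begin{lem}\label{Lem: round}
Consider a state with $\|R\|_*\le\Lambda^{-4}$.
\begin{enumerate}[(i)]
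\item The point (\ref{Eq: round}) satisfies the equations of $\VP$ and is $O(\Lambda^{-3})$-close. Every $\frac1{10}$-close point satisfies the inequalities of $\VP$ strictly.
\item Suppose that $(\s,\g)=t(\c-M^\trans\y,\f-B^\trans\y)$ with $t>0$. Then $\y$ is dual feasible, and its duality gap with any feasible $\frac1{10}$-close point is $O(\bar N/t)$.
\end{enumerate}
\end{lem}
Lemmas~\ref{Lem: center} and~\ref{Lem: round} are proved in Appendix~\ref{Appx: center}. Algorithm~\ref{Alg: path} is the complete method.

\begin{algorithm}[h]
\caption{Path following for $\VP$}\label{Alg: path}
Input: the data of $\VP$, $(\x^0,\p^0)$, $U$ and $\epsilon$.\\
Output: primal and dual feasible solutions.
\begin{enumerate}[1:]
\item Hold $(\x,\p)=(\x^0,\p^0)$ fixed, so that $\Phi$ depends only on $\Sigma$. Start from $\Sigma^{-1}=MM^\trans+\sum_i\v_i\v_i^\trans$, omitting the sum for plain weights. Repeat $\Sigma\leftarrow\Phi^{-1}$ until $\|\hat E\|_F\le\Lambda^{-5}$. Solve (\ref{Eq: tau}) and (\ref{Eq: p}) for $(\s,\g)$, and call the result $(\s^0,\g^0)$. Set $t=1$ and $\y=\bm0$.
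\item While $t>Q^{-C_2}$, multiply $\s,\g,t$ by $1-\eta$ and run Algorithm~\ref{Alg: center}.
\item Add $t(\c-\s^0,\f-\g^0)$ to $(\s,\g)$ and run Algorithm~\ref{Alg: center}.
\item While $t<C_2\bar N/\epsilon$, multiply $\s,\g,t$ by $1+\eta$ and run Algorithm~\ref{Alg: center}.
\item Return the point (\ref{Eq: round}) and $\y$.
\end{enumerate}
\end{algorithm}

\subsection{Discussion on the Computational Cost}
The scalar equations need not be solved exactly. The state is stored exactly, and the roots are used only to evaluate $R$, $H$ and (\ref{Eq: round}).

\begin{lem}\label{Lem: inexact}
At a regular state, suppose that each $p_i$ is known within a constant factor. Nested bisections with $O(k)$ steps each give approximate roots of (\ref{Eq: tau}) and (\ref{Eq: p}) with the following properties. The residual computed from them has error at most $\Lambda^{-10}$ in the dual norm. The computed $H$ is within a factor $2$ of the true one. If $\|R\|_*\le\Lambda^{-4}$, the computed point (\ref{Eq: round}) is feasible and $\frac1{10}$-close.
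\end{lem}
We prove this in Appendix~\ref{Appx: inexact}.

\section{Detailed Description of the Hottopixx Solver}\label{Sec: hottopixx}
\paragraph{Formulation}
The case $A=O$ is trivial, so scale $A$ to have $\|A\|_1=1/8$. Replace each column of $L_1$ norm below $\epsilon/(100n)$ by a vector of exactly that norm. The bounding variables are $p_i=X(i,i)$ for $i\le n$, together with $p_{n+1}$, which represents the objective. The variables $X(i,j)$ with $j\ne i$ form $\EC_i$, and $\EC_{n+1}$ is empty. The set $\EC_0$ consists of the entries of $G_1,G_2\in\Real^{d\times n}$ and slack variables $x_0,x_j,x_j'$, all in $[0,1]$. We maximize $-p_{n+1}$ subject to
\begin{equation}\label{Eq: hottopixx}
\begin{gathered}
AX(:,j)+G_1(:,j)-G_2(:,j)=\a_j,\qquad\one^\trans\big(G_1(:,j)+G_2(:,j)\big)+x_j=p_{n+1},\\
p_j+x_j'=1\quad(1\le j\le n),\qquad\sum_{i=1}^np_i+rx_0=r .
\end{gathered}
\end{equation}
The $d+2$ equations with index $j$ form block $j$, and the last equation forms block $0$. Each column of $M$ lies in one block. We run Algorithm~\ref{Alg: path} with plain weights, which keep $\Sigma$ block diagonal. Write $\Sigma_j$ for its blocks.

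\paragraph{The matrix $\bar H$}
We build $\bar H$ from recorded values. To \emph{refresh block $j$} is to record $\bar\Sigma_j=\Sigma_j$ and, for each column $e$ of that block, the number $\bar\varphi_e$ that is $1$ if $s_e>0$ and $0$ otherwise. To \emph{refresh index $i$} is to record $\bar d_i=p_i^2/W_i$. Let $\bar V$ have the columns $\b_i+\sum_{e\in\EC_i}\bar\varphi_e\m_e$, and let $\bar D=\mathrm{diag}(\bar d_1,\ldots,\bar d_q)$. We take
\begin{equation}\label{Eq: Hbar}
\bar H=\bar\Sigma^{-1}+\bar V\bar D\bar V^\trans,\qquad\bar H^{-1}=\bar\Sigma-\bar\Sigma\bar V\Psi^{-1}\bar V^\trans\bar\Sigma,\qquad\Psi=\bar D^{-1}+\bar V^\trans\bar\Sigma\bar V,
\end{equation}
and store $\Psi^{-1}$, which has order $n+1$.

\paragraph{When to refresh}
A \emph{stage} runs from the start of one call of Algorithm~\ref{Alg: center} to the start of the next. The \emph{movement} of index $i$ in a stage is the absolute change of $\log(p_i^2/W_i)$. The movement of block $j$ is $2\eta$ plus the sum of $\|\Sigma_j^{-1/2}\h_j\|_2+\|\Delta_j\|_F$ over the centering iterations of the stage. Here $\h_j$ and $\Delta_j$ are the parts of $\h$ and $\Delta$ in block $j$.

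Let $l_0=1+\lceil\log_2\sqrt n\rceil$. We refresh everything at the first call in each of steps 2--4 of Algorithm~\ref{Alg: path}, and again after every $2^{l_0}$ stages. Whenever $2^l$ divides the number of stages since the last full refresh, we refresh every block and index whose movement over the last $2^l$ stages exceeds $1/(20l_0)$.

\section{Concluding Remarks}
The VUBs account for almost all of the constraints of the Hottopixx model. We have shown that, under Assumption~\ref{Asm}, such constraints add only logarithmic factors to the number of path-following iterations. For a fixed number of bands, this solves the model with $\Ot(n^{5/2})$ operations per digit of accuracy.

Two questions remain. Our method visits all $n^2$ variables in each iteration, and avoiding this might lower the exponent further. It also ignores the sparsity on which RCE relies. It would be useful to know whether a model with a sparse optimal solution can be solved to high accuracy in time nearly linear in $n$ and polynomial in $d$ and in the number of nonzero rows.

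\appendices

\section{Derivatives and Proof of Lemma~\ref{Lem: root}}\label{Appx: root}
Let $\s,\g,\Sigma,\p$ vary along a curve, with (\ref{Eq: tau}) imposed but not yet (\ref{Eq: p}). Dots denote derivatives, and we drop subscripts where no confusion arises. A tilde marks the quantities that belong to a second, fixed direction $\tilde\delta$.

\subsubsection{One Bounded Variable}
Put $\pi=\dot p/p$, with $\pi_0=0$. Also put
\begin{gather*}
\alpha=\dot\sigma/\sigma=\hat\m^\trans\Delta\hat\m,\qquad\zeta=\dot\tau/\theta,\qquad\gamma=1-2\tau,\\
D=\kappa\gamma^2+2\theta,\qquad\chi=\frac{2\theta}D,\qquad\psi=\frac{\tau-\varphi}\theta-\frac{\kappa\gamma}D .
\end{gather*}
Since $\gamma^2=1-4\theta$, we have $\kappa\le D\le1/2$ and $4\theta\le\chi\le2k\theta$. We will use the identities
\begin{equation}\label{Eq: identities}
\gamma^2+\gamma+2\theta=2(1-\tau)^2,\qquad\frac\tau\theta-\frac{\kappa\gamma}D=\frac{2\theta-\kappa\gamma\tau}{(1-\tau)D}.
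\end{equation}
The second gives $|\psi|=O(k\theta)$ for $\tau\le1/4$. The same bound follows for $\tau\ge3/4$ by exchanging $\tau$ and $1-\tau$. In between it holds because $\theta\ge3/16$.

We have $\dot\theta/\theta=\gamma\zeta$ and $\dot\omega/\omega=a(\alpha+\pi+\gamma\zeta)$. Differentiating $\rho s/\omega=-\gamma$ gives
\begin{equation}\label{Eq: zeta}
D\zeta=\beta+a\gamma\alpha-\kappa\gamma\pi,\qquad\text{so}\qquad|\zeta|\le k(|\beta|+|\alpha|)+|\pi| .
\end{equation}
Substituting this into $\dot x=\tau\dot p+\rho\zeta$ and into $\dot\omega/\omega$, we get
\begin{equation}\label{Eq: xdot}
\dot x-\varphi\dot p=\rho\Big(\frac{\beta+a\gamma\alpha}D+\psi\pi\Big),\qquad\frac{\dot\omega}\omega=a\alpha+a\chi\pi+a\gamma\frac{\beta+a\gamma\alpha}D .
\end{equation}
By (\ref{Eq: tau}),
\[
J:=s^++\frac\omega p\,\frac{\min\{\tau,1-\tau\}}{\max\{\tau,1-\tau\}}=\frac{\omega\tau}{p(1-\tau)} .
\]
Its logarithmic derivative is $\dot\omega/\omega-\pi+\zeta$. Using (\ref{Eq: identities})--(\ref{Eq: xdot}) and $p\dot s=\omega\beta/\theta$, we obtain
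\begin{equation}\label{Eq: Jdot}
p\dot J=\varphi p\dot s+\omega(\psi\beta+a\chi\alpha-\kappa\chi\pi).
\end{equation}

\subsubsection{One Bounding Variable}
In this part, sums run over $e\in\EC_i$. Put
\[
\alpha^\circ=\hat\v^\trans\Delta\hat\v,\qquad Y=k\sum\omega\theta(|\beta|+|\alpha|)+S|\pi| .
\]
Then $\sum\omega\theta|\zeta|\le Y$ and $|\dot S|=O(Y)$. Write $\dot\v=\pi\v+\bm n$, where $\bm n=\sum\varphi'(\tau)\rho\zeta\m$. A term of $\bm n$ vanishes unless $\theta\ge3/16$. In that case $\omega=O(S)$, and so $\sigma\rho=\omega^{1+\kappa/a}=O(\omega\theta S^{\kappa/a})$. Hence
\[
\|\Sigma^{1/2}\bm n\|_2+\Big|\frac{d}{dt}S^{1/a}-\pi S^{1/a}\Big|=O(S^{\kappa/a}Y).
\]
It follows that $\dot Z/Z=\alpha^\circ+\pi+O(S^{\kappa/a}Y/Z)$. Since $w/Z=\mu Z^{-\kappa}\le\mu S^{-\kappa/a}$, we get
\begin{align}
\dot w&=aw(\alpha^\circ+\pi)+O(\mu Y),\label{Eq: wdot}\\
\frac12\Big\langle\frac d{dt}\frac{w\v\v^\trans}{Z^2},\dot{\tilde\Sigma}\Big\rangle&=w\tilde\alpha^\circ\big((a-2)\alpha^\circ+a\pi\big)+O\big(\mu Y\|\tilde\Delta\hat\v\|_2\big).\label{Eq: vvdot}
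\end{align}
Now $F-\lambda=g+\sum J+(\nu+w)/p$. By (\ref{Eq: Jdot}) and (\ref{Eq: wdot}),
\begin{equation}\label{Eq: Fdot}
p\,\frac d{dt}(F-\lambda)=L-K\pi+O(\mu Y),
\end{equation}
where
\[
L=u+\sum\omega(\psi\beta+a\chi\alpha)+aw\alpha^\circ,\qquad K=\nu+\kappa\sum\omega\chi+\kappa w .
\]
The bounds on $\chi$ give $\kappa W\le K\le2W$. None of the constants above depends on $c_0$.

\begin{IEEEproof}[Proof of Lemma~\ref{Lem: root}]
The ratio in (\ref{Eq: p}) lies between $\theta$ and $4\theta$, so $W\le pF\le4W$. Let only $p$ vary, with $\pi=1$. Then $L=0$ and $Y=S$. For small $c_0$, (\ref{Eq: Fdot}) gives $p\dot F\le-\kappa W/2\le-\kappa pF/8$. Thus $F$ decreases from $\infty$ to $0$, and the implicit function theorem applies.
\end{IEEEproof}

\section{Proof of Lemma~\ref{Lem: core}}\label{Appx: core}
\begin{IEEEproof}
Define
\[
T^2=\sum_e\omega_e\beta_e^2+\|\Delta\|_F^2,\qquad T_i^2=\sum_{e\in\EC_i}\omega_e(\beta_e^2+\alpha_e^2)+w_i\|\Delta\hat\v_i\|_2^2,\qquad P^2=\sum_iW_i\pi_i^2 .
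\]
We have $|\alpha_e|\le\|\Delta\hat\m_e\|_2$ and $|\alpha_i^\circ|\le\|\Delta\hat\v_i\|_2$. Regularity gives $\omega_e\le9/8$ and
\begin{equation}\label{Eq: alpha}
\sum_e\omega_e\alpha_e^2+\sum_iw_i\|\Delta\hat\v_i\|_2^2\le\langle\Delta^2,I+\hat E\rangle\le\tfrac98\|\Delta\|_F^2 .
\end{equation}
Hence $\sum_iT_i^2=O(T^2)$. The Cauchy--Schwarz inequality and $|\psi|+\chi=O(k\theta)$ give
\begin{equation}\label{Eq: LY}
|L_i-u_i|=O\big(k\sqrt{W_i}\,T_i\big),\qquad Y_i=O\big(k\sqrt{S_i}\,T_i+S_i|\pi_i|\big).
\end{equation}
Along states (\ref{Eq: p}) holds, so (\ref{Eq: Fdot}) becomes
\begin{equation}\label{Eq: pi}
K_i\pi_i=L_i+O(\mu Y_i).
\end{equation}
For small $c_0$, the part $O(\mu S_i|\pi_i|)$ of the error is at most $K_i|\pi_i|/2$. Solving (\ref{Eq: pi}) for $\pi_i$ and for $u_i$, we get
\begin{equation}\label{Eq: P}
P=O(k^2)\|\delta\|,\qquad\|\delta\|^2=O(P^2+k^2T^2),\qquad|\pi_i|=O(k^2)\|\delta\|_\infty .
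\end{equation}
The last bound uses $|L_i|=O(kW_i)\|\delta\|_\infty$ and $Y_i=O(kS_i\|\delta\|_\infty+S_i|\pi_i|)$ in place of (\ref{Eq: LY}).

Let $\tilde\delta$ be admissible. Then $\dot\xib^\trans\tilde\h=\sum_i\pi_i\tilde u_i+\sum_e(\dot x_e-\varphi_e\dot p)\,\omega_e\tilde\beta_e/\rho_e$. In $\frac12\langle\dot E,\dot{\tilde\Sigma}\rangle$, column $e$ contributes $\omega_e\tilde\alpha_e(\dot\omega_e/\omega_e-2\alpha_e)$, index $i$ contributes (\ref{Eq: vvdot}), and $-\Sigma^{-1}$ contributes $2\langle\Delta,\tilde\Delta\rangle$. Inserting (\ref{Eq: xdot}) gives
\begin{align}
\langle\dot R,\tilde\delta\rangle={}&\sum_e\omega_e\Big(\frac{(\beta_e+a\gamma_e\alpha_e)(\tilde\beta_e+a\gamma_e\tilde\alpha_e)}{D_e}+(a-2)\alpha_e\tilde\alpha_e\Big)+(a-2)\sum_iw_i\alpha_i^\circ\tilde\alpha_i^\circ+2\langle\Delta,\tilde\Delta\rangle\notag\\
&+\sum_i\pi_i\tilde L_i+O\Big(\mu\sum_iY_i\|\tilde\Delta\hat\v_i\|_2\Big).\label{Eq: main}
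\end{align}
Since $\mu S_i\le w_i$, we have $\sqrt{\mu S_i}\,\|\tilde\Delta\hat\v_i\|_2\le\tilde T_i$. By (\ref{Eq: LY}), the error term in (\ref{Eq: main}) is therefore $O(\sqrt\mu)(kT+P)\tilde T$.

\fbox{Part (i)} \ Take $\tilde\delta=\delta$. We use $1/D_e\ge2$, $a\ge3/4$, and the inequality $2(\beta+\alpha')^2\ge\frac15\beta^2-\frac29\alpha'^2$, which holds for all reals. With (\ref{Eq: alpha}), the first line of (\ref{Eq: main}) is at least
\[
\tfrac15\sum_e\omega_e\beta_e^2+\big(2-\tfrac32\cdot\tfrac98\big)\|\Delta\|_F^2\ge\tfrac15T^2 .
\]
By (\ref{Eq: pi}) and (\ref{Eq: LY}), $\sum_i\pi_iL_i\ge P^2/k-O(\mu)(kT+P)P$. The two errors add up to $O(k\sqrt\mu)(T^2+P^2)$, which is $O(\sqrt{c_0}/k)(T^2+P^2)$. We now fix $c_0$ small enough to conclude that
\[
\langle\dot R,\delta\rangle\ge\tfrac1{10}T^2+\tfrac1{2k}P^2 .
\]
By (\ref{Eq: P}), this is $\Omega(k^{-2})\|\delta\|^2$.

Let $\hat\h=\Sigma^{-1/2}\h$. Then $\beta_e=\omega_e^{\kappa/a}\hat\m_e^\trans\hat\h$ and $u_i=Z_i\hat\v_i^\trans\hat\h$. Regularity gives
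\begin{equation}\label{Eq: h}
\tfrac78\|\hat\h\|_2^2\le\sum_e\omega_e(\hat\m_e^\trans\hat\h)^2+\sum_i\frac{w_i}{Z_i^2}u_i^2 .
\end{equation}
The terms with $\omega_e<1/(8m)$ add up to at most $\|\hat\h\|_2^2/8$. For the other $e$, the choice of $k$ gives $\omega_e^{-\kappa/a}=O(1)$. Also $W_i\le2Z_i^a$ and $Z_i\ge\nu^{1/a}$, so $w_iW_i/Z_i^2\le2Z_i^{-2\kappa}=O(1)$. Thus $\|\hat\h\|_2=O(\|\delta\|)$, and hence $|\beta_e|=O(\|\delta\|)$.

It remains to bound $|u_i|/W_i$. For plain weights, $W_i\ge1$ gives $|u_i|/W_i\le\|\delta\|$. For adaptive weights, $|u_i|/W_i\le Z_i^\kappa\|\hat\h\|_2/\mu$, and we claim that $Z_i^\kappa=O(1)$. If $\|\hat\v_i\|_2^2\ge1/2$, regularity gives $w_i\le9/4$, so $Z_i^a=O(k^4)$. Otherwise $Z_i^a\le2S_i=O(N)$, because $\sum_e\omega_e\le9N/8$. The claim follows in both cases, since $N\le m+q$.

\fbox{Part (ii)} \ The first line of (\ref{Eq: main}) is $O(k)T\tilde T$. By (\ref{Eq: LY}), the sum $\sum_i\pi_i\tilde L_i$ is $O(k)P\|\tilde\delta\|$. Together with the bound on the error term and (\ref{Eq: P}), this gives $|\langle\dot R,\tilde\delta\rangle|=O(k^3)\|\delta\|\|\tilde\delta\|$.

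\fbox{Part (iii)} \ Put $\varrho=k^2\|\delta\|_\infty$. By (\ref{Eq: P}), (\ref{Eq: zeta}) and (\ref{Eq: wdot}), the numbers $\pi_i$, $\zeta_e$ and the logarithmic derivatives of $\rho_e,\omega_e,W_i$ are $O(\varrho)$. So each $\tilde\beta_e$ changes at relative rate $O(\varrho)$. So do both norms of $\tilde\Delta$. The derivative of $\tilde u_i$ is
\[
\pi_i\tilde u_i+\sum_{e\in\EC_i}\varphi'(\tau_e)\zeta_e\omega_e\tilde\beta_e=O(\varrho)\Big(|\tilde u_i|+\sum_{e\in\EC_i}\omega_e\theta_e|\tilde\beta_e|\Big).
\]
The last sum is at most $\sqrt{W_i}\,\tilde T_i$ and at most $W_i\|\tilde\delta\|_\infty$. This proves the claim for both norms.

\fbox{Part (iv)} \ Taking the trace of $\hat E$ gives $\sum_e\omega_e+\sum_iw_i\|\hat\v_i\|_2^2\le9N/8$. Hence $\sum_iS_i=O(\bar N)$. If $\|\hat\v_i\|_2^2<1/2$, then $w_i\le2S_i$. It follows that $\sum_iW_i=O(\bar N)$.

For $\delta=(\s,\g,O)$, equation (\ref{Eq: tau}) gives $\beta_e=2\tau_e-1$, and (\ref{Eq: p}) gives
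\[
u_i=-p_iF_i+\sum_{e\in\EC_i}p_i(\varphi_es_e-s_e^+).
\]
A term of the sum vanishes unless $1/4<\tau_e<3/4$, and then it is $O(\omega_e\theta_e)$. So $|u_i|=O(W_i)$, and both bounds follow.
\end{IEEEproof}

\section{Proofs of Lemmas~\ref{Lem: center} and~\ref{Lem: round}}\label{Appx: center}
\begin{IEEEproof}[Proof of Lemma~\ref{Lem: center}]
\fbox{Part (i)} \ Consider the longest initial part of the path that consists of regular states. On it, Lemma~\ref{Lem: core}(iii) and Gronwall's inequality show that the norms and the $p_i$ change by a factor $1+O(k^2/\Lambda)$. Lemma~\ref{Lem: core}(ii) then gives the bound on the change of $R$. For large $C_1$ it follows that $\|\hat E\|_F\le\|R\|_*\le1/16$ there. Moreover, $\lambda_i\ge\nu/p_i$ stays bounded away from zero, and $\Sigma$ stays within a constant factor of its initial value. By continuity, this initial part is the whole path.

\fbox{Part (ii)} \ On admissible directions, use the fixed Euclidean norm
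\[
|\delta|^2=\h^\trans\bar H\h+\|\tfrac12\Sigma_0^{-1/2}\dot\Sigma\Sigma_0^{-1/2}\|_F^2,
\]
and identify residuals with directions through it. The $j$th edge is then $\delta_j=-\Lambda^{-3}(R_j+\mathrm{err}_j)$, where $|\mathrm{err}_j|=O(\Lambda^{-10})$.

As long as part (i) applies, $R_{j+1}=R_j+\mathcal J_j\delta_j$, where $\mathcal J_j$ is the average Jacobian along the edge. For large $C_1$, Lemma~\ref{Lem: core}(i) and (ii) give $\langle\mathcal J_j\delta,\delta\rangle\ge|\delta|^2/\Lambda$ and $|\mathcal J_j\delta|\le\Lambda|\delta|$. Therefore
\[
|(I-\Lambda^{-3}\mathcal J_j)\delta|^2\le(1-2\Lambda^{-4}+\Lambda^{-4})|\delta|^2 .
\]
This yields $|R_{j+1}|\le(1-\Lambda^{-4}/2)|R_j|+O(\Lambda^{-12})$, and hence
\[
|R_j|\le(1-\Lambda^{-4}/2)^j\,O(\Lambda^{-4})+O(\Lambda^{-8}).
\]
Summing over $j<\Lambda^5$ shows that the edges, including the next one, have total length $O(\Lambda^{-3})$. By Lemma~\ref{Lem: core}(i), their total length in $\|\cdot\|_\infty$ is $O(\Lambda^{-2})$. So part (i) continues to apply, by induction on $j$. At $j=\Lambda^5$ we obtain $\|R\|_*\le\Lambda^{-5}$.
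\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{Lem: round}]
\fbox{Part (i)} \ The correction (\ref{Eq: round}) changes $M\x+B\p$ by $-H\h=-\xib$. The admissible direction given by $\h$ has norm at most $\Lambda^{-4}$. By Lemma~\ref{Lem: core}(i), the numbers $\beta_e$ and $u_i/W_i$ are $O(\Lambda^{-3})$, which is the asserted closeness.

A $\frac1{10}$-close point has $p_i^*>0$. Since $\varphi_e\le4\tau_e$ and $\theta_e\le\tau_e$, it has $x_e^*\ge p_i\tau_e(1-0.4-0.1)>0$. Since $1-\varphi_e\le4(1-\tau_e)$, the same argument gives $p_i^*-x_e^*>0$.

\fbox{Part (ii)} \ Dual feasibility follows from $\lambda_i>0$. For a feasible $(\x^*,\p^*)$, the duality gap multiplied by $t$ equals $\sum_{e\in\EC_0}s_e^+-\s^\trans\x^*-\g^\trans\p^*$. At the point $(\x,\p)$ of the state, this expression equals
\[
\sum_{i\ge0}\sum_{e\in\EC_i}(p_is_e^+-x_es_e)+\sum_ip_i\lambda_i\le2\sum_e\omega_e+4\sum_iW_i .
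\]
Here we used $p_is_e^+-x_es_e=p_i|s_e|\min\{\tau_e,1-\tau_e\}\le2\rho_e|s_e|\le2\omega_e$. Moving to a $\frac1{10}$-close point changes the expression by at most $\sum_i|u_i|+\sum_e\omega_e|\beta_e|$, where $u_i$ and $\beta_e$ belong to the direction $(\s,\g,O)$. Both quantities are $O(\bar N)$ by Lemma~\ref{Lem: core}(iv).
\end{IEEEproof}

\section{Proof of Lemma~\ref{Lem: inexact}}\label{Appx: inexact}
\begin{IEEEproof}
Let $o_e=\log(\tau_e/(1-\tau_e))$, whose derivative is $\zeta_e$. Keep $\Sigma$ fixed, and perturb each $\log p_i$ and each $o_e$ independently by at most a small number $\varrho$. Then $\theta_e,\rho_e,\omega_e,S_i$ change by factors $1+O(\varrho)$, and $\varphi_e$ changes by $O(\varrho\theta_e^2)$. The estimate of $\bm n$ in Appendix~\ref{Appx: root} shows that $\Sigma^{1/2}\v_i$ changes by $O(\varrho Z_i)$. So $Z_i,w_i,W_i,F_i$ also change by factors $1+O(\varrho)$. These statements hold at every trial value of $p_i$.

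We have $e^{|o_e|}\le1/\theta_e\le4e^{|o_e|}$. So (\ref{Eq: tau}) places $|o_e|$ within $O(k)$ of $k\log\max\{1,|s_e|p_i^\kappa\sigma_e^{-a}\}$. For any constant $C$, bisection finds $o_e$ to accuracy $e^{-Ck}$ in $O(k)$ steps. This evaluates $F_i$ with relative error $O(e^{-Ck})$. By Lemma~\ref{Lem: root}, an outer bisection finds $\log p_i$ to accuracy $\varrho=O(ke^{-Ck})$. By (\ref{Eq: zeta}), the resulting $o_e$ is also within $O(\varrho)$ of its true value.

Since $|\tau_e-\varphi_e|=O(\theta_e)$, the computed $(\x,\p)$ is $O(\varrho)$-close. By the Cauchy--Schwarz inequality and Lemma~\ref{Lem: core}(iv), the error in $\xib$ has dual norm $O(\varrho\sqrt{\bar N})$. The error in $\hat E$ has Frobenius norm $O(\varrho\bar N)$. For large $C$, the total is at most $\Lambda^{-10}$.

For any $\h$, the computed $\v_i^\trans\h$ differs from $u_i$ by $O(\varrho)(|u_i|+\sum_{e\in\EC_i}\omega_e\theta_e|\beta_e|)$. So the computed $H$ is within a factor $1+O(\varrho)$ of the true one. Formula (\ref{Eq: round}), applied throughout to the computed quantities, satisfies the equations exactly. As in Lemma~\ref{Lem: round}(i), the resulting point is $O(\varrho+\Lambda^{-3})$-close, and hence feasible.
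\end{IEEEproof}

\section{Proof of Theorem~\ref{Thm: general}}\label{Appx: general}
\begin{IEEEproof}
\fbox{Step 1} \ With $(\x,\p)$ fixed,
\[
\Phi(\Sigma)=\sum_e\rho_e^a\sigma_e^{a-2}\m_e\m_e^\trans+\mu\sum_iZ_i^{a-2}\v_i\v_i^\trans .
\]
This matrix is positive definite by the rank assumption, because the $\m_e$ and $\v_i$ span the column space of $[M,B]$. Define the distance between two positive definite matrices as the least $\varrho$ with $e^{-\varrho}\Sigma\preceq\Sigma'\preceq e^\varrho\Sigma$. At distance $\varrho$, the values of $\sigma_e$, $S_i^{1/a}$ and $Z_i$ agree within a factor $e^{\varrho/2}$. So $\Sigma\mapsto\Phi(\Sigma)^{-1}$ contracts distances by the factor $1-a/2\le5/8$.

At the initial $\Sigma$, the numbers $\rho_e,\sigma_e$, and for adaptive weights also $\mu$ and $Z_i$, lie between $Q^{-O(1)}$ and $Q^{O(1)}$. Indeed, $\sigma_e\le1$ and $\v_i^\trans\Sigma\v_i\le1$, while $\|\Sigma^{-1}\|_2\le Q^{O(1)}$. So the first update moves a distance $O(\log Q)$, and $O(k+\log\log Q)$ updates suffice.

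The resulting triple is a state whose point is $(\x^0,\p^0)$. Hence $\xib=\bm0$ and $\|R\|_*\le\Lambda^{-5}$. Equations (\ref{Eq: tau}) and (\ref{Eq: p}) and Lemma~\ref{Lem: core}(iv) show that the entries of $\s^0$ and $\g^0$ are at most $Q^{O(1)}$ in absolute value.

\fbox{Steps 2 and 4} \ Suppose that $\|R\|_*\le\Lambda^{-5}$. By Lemma~\ref{Lem: core}(iv), multiplying $(\s,\g)$ by $1\pm\eta$ is a move of size $O(\Lambda^{-5})$ in both norms. By Lemma~\ref{Lem: center}(i), the new state has $\|R\|_*=O(k^3\Lambda^{-5})\le\Lambda^{-4}$. Centering then restores $\|R\|_*\le\Lambda^{-5}$.

\fbox{Step 3} \ By Lemma~\ref{Lem: round}(i), a feasible point is $\frac1{10}$-close to the current state, so $p_i\le2U$. Let $\lambda_{\min}$ be the least eigenvalue of $\Sigma$, with unit eigenvector $\bm e$. The numbers $|\hat\m_e^\trans\bm e|$ and $|\hat\v_i^\trans\bm e|$ are at most one, so their squares are at most their $a$th powers. Regularity therefore gives
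\[
\tfrac78\le\lambda_{\min}^{a/2}\Big(\sum_e(\rho_e|\m_e^\trans\bm e|)^a+\mu\sum_i|\v_i^\trans\bm e|^a\Big).
\]
Hence $\lambda_{\min}$ and all $\sigma_e$ are at least $Q^{-O(1)}$. It follows that $\rho_e/\omega_e=\rho_e^\kappa\sigma_e^{-a}$ and $p_i/W_i$ are at most $Q^{O(1)}$. The move in step 3 thus has size at most $tQ^{O(1)}$ in both norms. For large $C_2$ this is at most $\Lambda^{-5}$, and we conclude as in steps 2 and 4.

\fbox{Output and cost} \ During step 2 we have $(\s,\g)=t(\s^0-M^\trans\y,\g^0-B^\trans\y)$. From step 3 on, the same relation holds with $(\c,\f)$ in place of $(\s^0,\g^0)$. Lemmas~\ref{Lem: round} and~\ref{Lem: inexact} show that the output is feasible, with duality gap at most $\epsilon$ for large $C_2$.

There are $O(\eta^{-1}\log(Q/\epsilon))=\Ot(\sqrt{\bar N}\log(U/\epsilon))$ calls of Algorithm~\ref{Alg: center}, each with $\Ot(1)$ iterations. We take for $\bar H$ the computed $H$. The previous value of $p_i$ brackets the next one by Lemma~\ref{Lem: center}(i), so Lemma~\ref{Lem: inexact} applies. The bisections, and forming and inverting the matrices of order $N$, cost $\Ot((m+q)N^2)$ operations per iteration.
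\end{IEEEproof}

\section{Proof of Theorem~\ref{Thm: hottopixx}}\label{Appx: hottopixx}
\begin{IEEEproof}
\fbox{Reduction} \ Problem (\ref{Eq: hottopixx}) only requires $\trace(X)\le r$. If $\trace(X)<r$, choose $\vartheta\in(0,1]$ so that $(1-\vartheta)X+\vartheta I$ has trace $r$. This matrix is feasible for $\HT$, and its objective value is $1-\vartheta$ times that of $X$. The optimal value is at most $1/8$, so the bounds on $\EC_0$ do not cut off the optimum. Hence (\ref{Eq: hottopixx}) is equivalent to $\HT$.

Every feasible $X$ has $\|X\|_1\le r\le n$. So replacing the short columns of $A$ changes each objective value by at most $\epsilon/25$. Solving (\ref{Eq: hottopixx}) to accuracy $\epsilon/25$ gives a total error of at most $3\epsilon/25\le\epsilon\|A\|_1$.

We have $N=n(d+2)+1$, $q=n+1$ and $m=O(n^2)$. The columns of $G_1$ and of the slack variables show that $M$ has rank $N$. Every feasible point has $p_i\le2d+1$.

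For the starting point, take $p_i=1/(2n)$ for $i\le n$, $X(i,j)=1/(4n)$ for $i\ne j$, and $p_{n+1}=3/4$. Then $\|A-AX\|_1\le1/4$. Let $G_1$ and $G_2$ be the positive and negative parts of $A-AX$, with $1/(8d)$ added to every entry. The equations give $x_j\in[1/4,1/2]$, $x_j'=1-1/(2n)$ and $x_0=1-1/(2r)$. Thus Assumption~\ref{Asm} holds with $U=(n/\epsilon)^{O(1)}$. Theorem~\ref{Thm: general} gives the iteration bound, provided that (\ref{Eq: Hbar}) is a valid choice of $\bar H$.

\fbox{Validity of $\bar H$} \ The stages since the last refresh of a block or index split into at most $2l_0$ dyadic intervals. None of these intervals triggered its refresh. So its total movement since then is at most $1/10$. Consequently $\bar\Sigma_j$ and $\bar d_i$ are within constant factors of $\Sigma_j$ and $p_i^2/W_i$.

Next consider the signs. Along a centering edge, the derivative of $s_e/\sigma_e$ is $\hat\m_e^\trans\Sigma^{-1/2}\h-\alpha_es_e/\sigma_e$. At a scaling step, $s_e/\sigma_e$ is multiplied by $1\pm\eta$. On a single edge $\Sigma$ changes by a factor $1+O(\Lambda^{-3})$. So $\operatorname{arsinh}(s_e/\sigma_e)$ has changed by at most twice the movement of its block, that is, by at most $1/5$.

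If $\tau_e\notin(1/4,3/4)$, then $|s_e|/\sigma_e=|2\tau_e-1|\omega_e^{-\kappa/a}\ge1/4$. Since $\operatorname{arsinh}(1/4)>1/5$, the recorded sign is still correct, and $\bar\varphi_e=\varphi_e$. For any $\h$, it follows that
\[
\big|p_i(\bar V^\trans\h)_i-u_i\big|=O\Big(\sum_{e\in\EC_i}\omega_e\theta_e|\beta_e|\Big)=O\Big(W_i\sum_{e\in\EC_i}\omega_e\beta_e^2\Big)^{1/2}.
\]
For plain weights, (\ref{Eq: h}) and the argument after it show that $\sum_e\omega_e\beta_e^2$ and $\h^\trans\Sigma^{-1}\h$ agree within a constant factor. Hence so do $\h^\trans\bar H\h$ and $\h^\trans H\h$. This constant is absolute and determines $C_0$.

\fbox{Number of refreshes} \ Along the path, $\sum_j(\|\Sigma_j^{-1/2}\h_j\|_2^2+\|\Delta_j\|_F^2)=O(\|\delta\|^2)$ on centering edges. Since $W_i\ge1$ and $|\dot W_i|=O(Y_i)$, equations (\ref{Eq: LY}) and (\ref{Eq: P}) give, on all edges,
\[
\sum_i\big(\pi_i^2+(\dot W_i/W_i)^2\big)=O(k^4)\|\delta\|^2 .
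\]
A stage within step 2 or step 4 has length $O(\Lambda^{-3})$, and $\eta\sqrt{n+1}\le\Lambda^{-5}$. So the vector of all movements in such a stage has Euclidean norm at most one. Over $2^l$ stages, at most $(20l_02^l)^2$ blocks and indices can therefore exceed the threshold. Using computed values of $p_i$ and $W_i$ changes this vector by a negligible amount, by the proof of Lemma~\ref{Lem: inexact}.

\fbox{Cost} \ Each $\sigma_e$ and each term of $\Phi$ involves one block and costs $O(d^2)$ operations. Since $d\le n$, evaluating $R$ and updating the state cost $\Ot(n^2d^2)$. Given $\Psi^{-1}$, multiplication by $\bar H^{-1}$ is within the same bound.

Refreshing $j$ blocks and indices changes $\Psi$ by a matrix of rank $O(jd)$, whose factors cost $O(n^2d^2)$ to form. If $jd\le n$, we update $\Psi^{-1}$ in $O(n^2\sqrt{jd})$ operations. Otherwise we recompute it in $O(n^{5/2}d)$ operations. In both cases the cost is $O(n^2d^{3/2}\sqrt j)$. A refresh with $j=\Ot(4^l)$ occurs once every $2^l$ stages, and a full refresh occurs once every $2^{l_0}\ge\sqrt n$ stages. So the amortized cost per stage is $\Ot(n^2d^2)$.

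The final correction (\ref{Eq: round}) costs $O(N^{5/2})$. Multiplying the cost per stage by the number of stages, $\Ot(\sqrt{nd}\log(1/\epsilon))$, completes the proof.
\end{IEEEproof}

\end{document}
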